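\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{imported}[theorem]{Imported Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\ent}{ent}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat G}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

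\title{How many rows and entries separate a Wishart matrix\\ from a scaled GOE matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ Wishart matrix with $k$ degrees of freedom can be coupled to equal a shifted and scaled GOE matrix, except with probability $O(\sqrt{n^3/k})$.
We determine how much is gained by asking the two matrices to agree only in part.
For all $n\ge3$ and $k\ge1$, the least expected number of entries on which they differ has order $\min\{n^2,n^{5/2}/\sqrt k\}$.
The least expected number of rows that must be deleted, with their columns, to make them equal has order $r=\min\{n,n^2/\sqrt k\}$, and allowing a small constant times $r$ deletions does not improve the order of the failure probability.
The same statements hold for the random geometric graph and the Erd\H os--R\'enyi graph of density $1/2$.
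When $\log n\ll k\ll n^2$, the largest principal submatrix that the two matrices can share with high probability has $(1+o(1))\sqrt{24k\log(n^2/k)}$ rows.
\end{abstract}

\section{Introduction}

This note proves lower bounds, and matching constructions, for partial couplings of Wishart and GOE matrices.
Let $W=HH^\top$, where $H\in\R^{n\times k}$ has iid $\cN(0,1)$ entries.
Let $G$ be an $n\times n$ GOE matrix, normalized to have variance $2$ on the diagonal and $1$ elsewhere, and put $\hG=\sqrt k\,G+kI$.
Bubeck, Ding, Eldan, and R\'acz \cite{BDER} and Jiang and Li \cite{JL} showed that $W$ and $\hG$ become indistinguishable when $k\gg n^3$, and R\'acz and Richey \cite{RR} described the critical window.
Meyer \cite{Meyer} proved the non-asymptotic bound
\begin{equation}\label{eq:meyer}
\TV(W,\hG)\lesssim\sqrt{n^3/k}.
\end{equation}

Total variation counts a coupling as a failure as soon as one entry differs.
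One may therefore hope to improve \eqref{eq:meyer} by giving up a small part of the matrix, chosen after the matrices are drawn.
We measure the size of that part in two ways.

\begin{definition}[Entry and row distances]
For symmetric $A,B\in\R^{n\times n}$, let $\ent(A,B)$ be the number of pairs $i\le j$ with $A_{ij}\ne B_{ij}$.
Let $\row(A,B)$ be the least size of a set $S$ such that $A_{ij}=B_{ij}$ for all $i,j\notin S$.
For random $A,B$ and $m\ge0$, put
\[
\TV_m(A,B)=\inf_{\text{couplings}}\Pr[\row(A,B)>m].
\]
\end{definition}

Both $\ent$ and $\row$ are metrics, and $\TV_0=\TV$.
We write $\sgn(A)$ for the matrix of signs of the off-diagonal entries of $A$, with zeros on the diagonal.
Thus $\sgn(W)$ encodes the random geometric graph of density $1/2$ on the sphere in $\R^k$, and $\sgn(\hG)$ encodes the Erd\H os--R\'enyi graph of density $1/2$.

\begin{theorem}\label{thm:mean}
For all $n\ge3$ and $k\ge1$,
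\[
\inf_{\text{couplings}}\E\row(W,\hG)\asymp\min\Big\{n,\frac{n^2}{\sqrt k}\Big\},
\qquad
\inf_{\text{couplings}}\E\ent(W,\hG)\asymp\min\Big\{n^2,\frac{n^{5/2}}{\sqrt k}\Big\}.
\]
The same holds for $\sgn(W)$ and $\sgn(\hG)$.
\end{theorem}

So the matrices can agree outside $o(n)$ rows exactly when $k\gg n^2$, and outside $o(n^2)$ entries exactly when $k\gg n$.
The next theorem shows that \eqref{eq:meyer} remains sharp until the number of deleted rows reaches the order in Theorem~\ref{thm:mean}.

\begin{theorem}\label{thm:tail}
There are universal constants $c,C>0$ such that the following holds for $n\ge3$, $k\ge1$, and $r=\min\{n,n^2/\sqrt k\}$.
If $m\le cr$, then
\[
\TV_m(W,\hG)\asymp\min\big\{1,\sqrt{n^3/k}\big\}
\qquad\text{and}\qquad
\TV_m(W,\hG)\ge1-2e^{-cr^2/n}.
\]
If $m\ge Cr$, then $\TV_m(W,\hG)\le3e^{-m}$.
The same holds for $\sgn(W)$ and $\sgn(\hG)$.
\end{theorem}

When $k\ll n^2$, we ask instead how many rows can be kept.
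A principal submatrix fixed in advance can be shared with high probability only if it has $o(k^{1/3})$ rows \cite{BDER,RR}.
One chosen afterwards can be much larger, and we find its size including the constant.

\begin{theorem}\label{thm:common}
Suppose that $n\to\infty$, $k/\log n\to\infty$, and $k/n^2\to0$.
Fix $\eps\in(0,1)$ and put
\[
s_*=\sqrt{24\,k\log(n^2/k)}.
\]
There are couplings under which $n-\row(W,\hG)\ge(1-\eps)s_*$ with probability $1-o(1)$.
Under all couplings, $n-\row(W,\hG)\le(1+\eps)s_*$ with probability $1-o(1)$.
\end{theorem}

The closest earlier work that we know is by Bangachev and Bresler \cite{BB}.
At density $1/2$, they couple the geometric graph with an Erd\H os--R\'enyi graph so that the two differ on an $\widetilde O(\sqrt{n/k})$ fraction of the pairs.
They also locate, up to logarithms, the threshold $k\approx n$ for testing when a constant fraction of the edges is corrupted.
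The entry bound in Theorem~\ref{thm:mean} gives this fraction without logarithms, with a matching lower bound for every $k$.
We know of no earlier result on the row distance between these ensembles.
It corresponds to the node corruption model, studied for estimating an edge density in \cite{AJKSZ}.
Brennan, Bresler, and Huang \cite{BBH} compare the two ensembles on sets of entries fixed in advance.

The upper bounds in Theorem~\ref{thm:mean} follow quickly from Marton's transport inequality, and the work lies in the lower bounds.
We start from the signed triangle count of \cite{BDER}.
Its most influential rows and entries have unbounded influence, and they are the ones a coupling could choose to change.
Down-weighting them, in the spirit of Huber \cite{Huber}, alters the influence of all the others.
We therefore let the weights solve a fixed point equation, and take as our statistic the value of a Lagrangian at that point, much as in the mean field theory of spin glasses \cite{TAP}.
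This makes every influence bounded at once, so that no logarithm is lost.

For Theorem~\ref{thm:common}, we plant the same block in both matrices and then repair their laws.
The block is a normalized Wishart matrix with $4k$ degrees of freedom, which lies halfway between the two ensembles.
The overlap calculation is a variant of the truncated second moment method for planted submatrices \cite{BI}; see \cite{BLY} for the detection of a planted geometric subgraph.

\section{Preliminaries}

The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide universal constants, and $c,C$ are positive universal constants that may change from line to line.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.
The principal submatrix of $A$ indexed by $S$ is $A_S$, and $[j]=\{1,\dots,j\}$.

We give symmetric matrices the Frobenius inner product and use some standard facts about a scalar function $g$.
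The gradient of $\tr g(A)$ is $g'(A)$, the map $A\mapsto\tr g(A)$ is convex when $g$ is, and $\fro{g(A)-g(B)}\le\mathrm{Lip}(g)\fro{A-B}$.

\subsection{Information Theory}

Let $\nu$ and $\mu$ have densities $q$ and $p$.
We use Pinsker's inequality $\TV(\nu,\mu)^2\le\frac12\KL(\nu\|\mu)$ and the Hellinger bound $\int(\sqrt q-\sqrt p)^2\le\min\{2,\KL(\nu\|\mu)\}$.
The latter and Cauchy--Schwarz give, for any function $h$,
\begin{equation}\label{eq:hell}
|\E_\nu h-\E_\mu h|^2\le2\min\{2,\KL(\nu\|\mu)\}\,(\E_\nu h^2+\E_\mu h^2).
\end{equation}

\begin{imported}[Marton, Talagrand, McDiarmid; {\cite[Chs.~6 and 8]{BLM}}]
Let $\mu$ be a product of $d$ probability measures on Euclidean spaces, and let $\nu$ be another law on the product.
\begin{enumerate}
\item[(a)] Under some coupling of $\nu$ and $\mu$, the expected number of factors that differ is at most $\sqrt{d\,\KL(\nu\|\mu)/2}$.
\item[(b)] If $\mu=\cN(0,I)$, then some coupling $(x,y)$ has $\E\|x-y\|^2\le2\KL(\nu\|\mu)$.
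\item[(c)] If changing one factor changes $f$ by at most $1$, then $\Pr_\mu[f-\E_\mu f\ge u]\le e^{-2u^2/d}$ for $u\ge0$.
\end{enumerate}
\end{imported}

\begin{imported}[Strong log-concavity, \cite{BL}]\label{imp:slc}
Let $\mu$ have density proportional to $e^{-U}$ on a convex set, where $U(x)-\frac\kappa2\|x\|^2$ is convex and $\kappa>0$.
Then $\Var_\mu f\le\kappa^{-1}\E_\mu\|\nabla f\|^2$.
If $f$ is $1$-Lipschitz, then $\Pr_\mu[|f-\E_\mu f|\ge u]\le2e^{-\kappa u^2/2}$ for $u\ge0$.
\end{imported}

\subsection{Random Matrices}

Throughout, $\theta=k^{-1/2}$ and $X=\theta(W-kI)$.
Comparing $W$ with $\hG$ is the same as comparing $X$ with $G$.
We write $P_\theta$ for the law of $X$ and $P_0$ for the GOE law, with densities $p_\theta$ and $p_0$ when these exist.
Thus $P_{\theta/2}$ corresponds to $4k$ degrees of freedom.
The dimension will be clear from context, and a principal submatrix of a sample from $P_a$ again has law $P_a$.

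\begin{fact}[Independent coordinates]\label{fact:prod}
A matrix $A\sim P_a$, for $a\in\{0,\theta\}$, is a function of independent vectors $\omega_1,\dots,\omega_n$, where $A_{ij}$ depends only on $\omega_i$ and $\omega_j$.
Hence changing $m$ of these vectors moves $A$ by at most $m$ in row distance.
Moreover, $A_S$ and $A_{S'}$ are conditionally independent given $A_{S\cap S'}$.
\end{fact}

For the GOE, take $\omega_i=(G_{ij})_{j\le i}$.
For the Wishart matrix, take the rows of $H$.
By rotation invariance, the law of $X_{S'}$ given $(\omega_i)_{i\in S}$ depends only on the Gram matrix of $(\omega_i)_{i\in S\cap S'}$, which gives the last claim.
Projecting a new row of $H$ on the span of the earlier rows gives the next fact.
Row-by-row comparisons of this kind were used by Bubeck and Ganguly \cite{BG}.

\begin{fact}[One more row]\label{fact:row}
Let $j<k$ and condition on $X_{[j]}$.
The vector $(X_{j+1,i})_{i\le j}$ has law $\cN(0,I+\theta X_{[j]})$.
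Also $X_{j+1,j+1}=\theta(q+q'-k)$, where $q\sim\chi^2_j$ is a function of that vector and $q'\sim\chi^2_{k-j}$ is independent of it.
\end{fact}

\begin{imported}[Spectral norms, {\cite{DS}, \cite[Sec.~4.4]{Ver}}]\label{imp:norm}
Let $u\ge0$.
A $t\times t$ matrix $A\sim P_a$ satisfies $\|A\|\le2(\sqrt t+u)+a(\sqrt t+u)^2$ with probability at least $1-2e^{-u^2/2}$.
A symmetric $t\times t$ matrix with independent centered entries in $[-1,1]$ on its upper triangle satisfies $\|A\|\le C(\sqrt t+u)$ with probability at least $1-4e^{-u^2}$.
\end{imported}

\begin{lemma}[Trace moments]\label{lem:mom}
For a $t\times t$ matrix $A\sim P_a$,
\[
\E\tr A=0,\quad \E\tr A^2=t(t+1),\quad \E\tr A^3=a(t^3+O(t^2)),\quad \E\tr A^4=2t^3+O(t^2+a^2t^4).
\]
\end{lemma}
\begin{proof}
For $a=0$, use Wick's formula.
Otherwise $A$ is $a$ times a sum of $a^{-2}$ independent copies of $\xi=vv^\top-I$, with $v\sim\cN(0,I)$.
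The matrix $\xi$ is centered and has the covariance of a $t\times t$ GOE matrix $G$.
Expanding the powers gives $\E\tr A^3=a\E\tr\xi^3$ and $\E\tr A^4=(1-a^2)\E\tr G^4+a^2\E\tr\xi^4$.
Finally, one eigenvalue of $\xi$ is $\|v\|^2-1$ and the others are $-1$.
\end{proof}

\begin{lemma}[Signed cycles, cf.~\cite{BDER}]\label{lem:cyc}
Let $\sigma=\sgn(X)$. Then $\E[\sigma_{12}\sigma_{23}\sigma_{31}]\ge\theta/2$ and $0\le\E[\sigma_{12}\sigma_{23}\sigma_{34}\sigma_{41}]\le\theta^2$.
\end{lemma}
\begin{proof}
Let $\rho$ be the cosine of the angle between $\omega_1$ and $\omega_3$.
Given these two vectors, $\sigma_{12}\sigma_{23}$ has mean $\frac2\pi\arcsin\rho$.
So the first expectation is at least $\frac2\pi\E|\rho|$, and the second is $\E(\frac2\pi\arcsin\rho)^2\le\E\rho^2=1/k$.
For $v\sim\cN(0,I_k)$, we have $\sqrt{2/\pi}=\E|v_1|=\E|\rho|\E\|v\|\le\sqrt k\E|\rho|$, and $(2/\pi)^{3/2}>1/2$.
\end{proof}

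\section{The proofs}

Two technical statements drive the argument.
The first supplies the lower bounds in Theorems~\ref{thm:mean} and~\ref{thm:tail}.

\begin{theorem}[Lipschitz statistics]\label{thm:stat}
Let $n\ge3$ and $k\ge1$.
There are functions $\Phi$ and $\Psi$ of a sign pattern, $1$-Lipschitz for $\row$ and $\ent$ respectively, such that
\begin{align*}
\E\Phi(\sgn X)-\E\Phi(\sgn G)&\gtrsim\min\{n,\theta n^2\},\\
\E\Psi(\sgn X)-\E\Psi(\sgn G)&\gtrsim\min\{n^2,\theta n^{5/2}\}.
\end{align*}
\end{theorem}

The second extends the density expansions of \cite{BDER,RR,Meyer} to exponential moments.

\begin{theorem}[Moments of the pdf ratio]\label{thm:ratio}
There are universal constants $c_0,c_1\in(0,\frac12)$ such that the following holds for $t\times t$ matrices, with $\cK=\{A:\|A\|\le c_0\sqrt k\}$.
\begin{enumerate}
\item[(a)] If $1\le t\le k/2$, then $\KL(P_\theta\|P_0)\lesssim\theta^2t^3$.
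\item[(b)] If $1\le t\le c_1k$, $a,b\in\{0,\theta/2,\theta\}$, and $\alpha\in[0,1]$, then $P_b(\cK^c)\le2e^{-ck}$ and
\[
\log\int_{\cK}\Big(\frac{p_b}{p_a}\Big)^\alpha p_b\le\alpha t^3\Big[\frac{(a-b)^2}{12}+C\theta^2\Big(\alpha+\frac1t+\theta\sqrt t\Big)\Big].
\]
\end{enumerate}
\end{theorem}

We first deduce the main results, and return to these two theorems in Sections~\ref{sec:stat} and~\ref{sec:ratio}.

\subsection{Proof of Theorems \ref{thm:mean} and \ref{thm:tail}}

Taking signs does not increase either distance.
So we prove the upper bounds for matrices and the lower bounds for signs.

\paragraph{Expected distances.}
The lower bounds are immediate from Theorem~\ref{thm:stat}.
The upper bounds are trivial if $k<2n$.
Otherwise $\KL(P_\theta\|P_0)\lesssim\theta^2n^3$.
The GOE law is a product of $n$ factors by Fact~\ref{fact:prod}, and also a product of $n(n+1)/2$ scalar factors.
Marton's inequality gives $\E\row\lesssim\theta n^2$ from the first description and $\E\ent\lesssim\theta n^{5/2}$ from the second.

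\paragraph{Lower bounds on $\TV_m$.}
Abbreviate $\Phi(\sgn A)$ to $\Phi(A)$, subtract a constant so that $\E\Phi(G)=0$, and let $\Delta=\E\Phi(X)\gtrsim r$.
Take $m\le\Delta/2$ and any coupling.
If $\Phi(X)>3\Delta/4$ and $\Phi(G)<\Delta/4$, then the row distance exceeds $m$.
McDiarmid's inequality applies to both laws by Fact~\ref{fact:prod}, so
\[
\TV_m\ge1-2e^{-\Delta^2/(8n)}.
\]

Put $\eta=\min\{1,\theta n^{3/2}\}$.
We have $\TV_m\le\TV\lesssim\eta$ by \eqref{eq:meyer}, and the last display gives $\TV_m\ge1/2$ if $\Delta\ge4\sqrt n$.
Suppose instead that $\Delta<4\sqrt n$, and let $\Phi_D$ be $\Phi$ clipped to $[-D\sqrt n,D\sqrt n]$.
McDiarmid's inequality gives $\E\Phi^4\lesssim n^2$ under both laws, and hence $\E(\Phi-\Phi_D)^2\lesssim n/D^2$.
By \eqref{eq:hell} and Theorem~\ref{thm:ratio}(a), clipping changes the difference of the means by $O(\eta\sqrt n/D)$.
Since $\Delta\gtrsim r\ge\eta\sqrt n$, this is at most $\Delta/4$ for a large universal $D$.
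Therefore
\[
\tfrac34\Delta\le\E[\Phi_D(X)-\Phi_D(G)]\le m+2D\sqrt n\,\Pr[\row>m],
\]
and so $\TV_m\ge\Delta/(8D\sqrt n)\gtrsim\eta$.

\paragraph{The upper bound on $\TV_m$.}
We may assume $m<n$, and hence $k\ge n^2$.
Generate the lower triangles of $X$ and $G$ one row at a time, using a maximal coupling of the conditional laws of the new rows.
The row distance is at most the number of steps that fail.

Pinsker's inequality gives $\TV(\cN(0,I+E),\cN(0,I))\lesssim\fro E$.
With Theorem~\ref{thm:ratio}(a) for $t=1$, it also shows that $\chi^2_{k-j}$ is within $O(\theta)$ of $\cN(k-j,2(k-j))$.
By Fact~\ref{fact:row}, step $j+1$ therefore fails with conditional probability
\[
O\big(\theta\fro{X_{[j]}}+\theta+\theta\E|q-j|+j/k\big)=O\big(\theta\fro{X_{[j]}}+\theta n\big).
\]
The number of failures at steps with $\|X_{[j]}\|\le C\sqrt n$ is thus stochastically dominated by a binomial variable $Y$ of mean $O(r)$.
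By Imported Theorem~\ref{imp:norm}, all steps are of this kind with probability at least $1-2e^{-n}\ge1-2e^{-m}$.
Finally, $\Pr[Y>m]\le e^{-2m}\E e^{2Y}\le e^{-2m+O(r)}\le e^{-m}$ when $m/r$ is large enough.
\qed

\subsection{Proof of Theorem \ref{thm:common}}

Let $L=\frac12\log(n^2/k)$, so that $\theta^2s_*^2=48L$.
If $s/s_*$ tends to a positive constant, our assumptions give
\[
L\to\infty,\qquad s/L\to\infty,\qquad \theta\sqrt s\to0,\qquad \log(n/s)=(1+o(1))L.
\]

\paragraph{No coupling shares a larger submatrix.}
Let $s=\lceil(1+\eps)s_*\rceil$, and consider $s\times s$ matrices $A$ with $I+\theta A\succ0$.
For $0\le j<s$, let $\rho_j(A)$ be the integral of the geometric mean of the two conditional densities of $(A_{j+1,i})_{i\le j+1}$ given $A_{[j]}$, under $P_\theta$ and $P_0$.
Integrating out the rows in reverse order gives
\begin{equation}\label{eq:aff}
\int\frac{\sqrt{p_\theta p_0}}{\rho_0\cdots\rho_{s-1}}=1.
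\end{equation}
By Cauchy--Schwarz, marginalizing out the new diagonal entry can only increase $\rho_j$.
So Fact~\ref{fact:row} and a Gaussian integral give
\[
\log\rho_j(A)\le\tr\varphi(\theta A_{[j]}),\qquad \varphi(y)=\tfrac14\log(1+y)-\tfrac12\log(1+y/2).
\]
The function $\varphi$ increases on $(-1,0]$, decreases on $[0,\infty)$, and equals $-y^2/16+O(|y|^3)$ near $0$.
Let $M_j$ be the Frobenius norm of $A_{[j]}$ after its eigenvalues are clipped to $[-3\sqrt s,3\sqrt s]$.
Then $\log\rho_j\le-(1-o(1))\theta^2M_j^2/16$.

Fix $\gamma>0$ with $(1-\gamma)^3(1+\eps)^2>1$, and let $\cE$ be the set of all symmetric $A$ with $M_j\ge j-\gamma s$ for every $j<s$.
On $\cE$ we have $\sum_jM_j^2\ge((1-\gamma)^3-o(1))s^3/3$, so \eqref{eq:aff} yields
\[
\int_\cE\min\{p_\theta,p_0\}\le\int_\cE\sqrt{p_\theta p_0}\le\exp\big(-((1-\gamma)^3(1+\eps)^2-o(1))\,sL\big).
\]
Under $P_0$, we have $M_j=\fro{A_{[j]}}$ with probability $1-o(1)$, and $\fro{A_{[j]}}^2\sim2\chi^2_{j(j+1)/2}$.
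So $M_j\ge j-C$ with probability at least $1/2$.
As $M_j$ is $1$-Lipschitz, Imported Theorem~\ref{imp:slc} gives $P_0(\cE^c)\le2se^{-c\gamma^2s^2}$ for large $n$.

For any coupling and any fixed $S$ of size $s$,
\[
\Pr[X_S=G_S]\le P_0(\cE^c)+\int_\cE\min\{p_\theta,p_0\}.
\]
There are at most $e^{(1+o(1))sL}$ such sets, so the sum of these probabilities tends to $0$.

\paragraph{Planting a common block.}
Now let $s=\lfloor(1-\eps)s_*\rfloor$, $N=\lfloor n/s\rfloor$, and $b=\theta/2$.
Let $Q$ be the law $P_b$ in dimension $s$ conditioned on $\cK$, and put $Z=P_b(\cK)=1-o(1)$.
Fix $s$ disjoint intervals of $N$ indices, and form $S$ by choosing one index from each, uniformly and independently.
Draw $A^*\sim Q$ independently.

For $a\in\{0,\theta\}$, let $\mu_a$ be the product law of $(\omega_1,\dots,\omega_n)$ in Fact~\ref{fact:prod}.
Sample from $\mu_a$ conditioned on $A_S=A^*$, and call the resulting unconditional law $\nu_a$.
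The two matrices so obtained agree on $S\times S$.
We claim that
\begin{equation}\label{eq:plant}
\KL(\nu_a\|\mu_a)=o(1+s/N).
\end{equation}
Assume this for now.
If $s\le N$, Pinsker's inequality couples $\nu_a$ to $\mu_a$ with no change, with probability $1-o(1)$.
If $s>N$, Marton's inequality couples them while changing $o(\sqrt{ns/N})=o(s)$ of the $\omega_i$ in expectation.
Gluing the couplings produces $X\sim P_\theta$ and $G\sim P_0$ that share a principal submatrix with $s-o(s)$ rows, with probability $1-o(1)$.
Since $\eps$ is arbitrary, this proves the theorem.

\paragraph{Proof of \eqref{eq:plant}.}
The density of $\nu_a$ with respect to $\mu_a$ is the average, over an independent copy $S'$ of $S$, of
\[
J_{S'}=Z^{-1}\,\frac{p_b}{p_a}(A_{S'})\,\one[A_{S'}\in\cK].
\]
Put $\ell_U=(p_b/p_a)(A_U)$, with $\ell_\emptyset=1$.
By Fact~\ref{fact:prod},
\[
\E_{\mu_a}[J_{S'}\mid A_S]=\E_{\mu_a}[J_{S'}\mid A_{S\cap S'}]\le Z^{-1}\ell_{S\cap S'}.
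\]
Planting on $S$ does not change conditional laws given $A_S$.
So, identifying $S$ with $[s]$, Jensen's inequality gives
\[
\KL(\nu_a\|\mu_a)\le-\log Z+\E_Q\log\sum_{U\subseteq[s]}\pi_U\ell_U,
\qquad \pi_U=N^{-|U|}(1-1/N)^{s-|U|}.
\]
Write the sum as $Y_1+Y_2$, where $Y_1$ contains the terms with $|U|\le\delta s$ and $\delta$ is a small universal constant.
For both values of $a$, we have $(a-b)^2/12=\theta^2/48$.
Principal submatrices inherit the norm bound defining $\cK$, so Theorem~\ref{thm:ratio}(b) gives, for $|U|=t\ge1$,
\begin{equation}\label{eq:ellU}
\E_Q\ell_U^\alpha\le Z^{-1}\exp\Big(\alpha\theta^2t^3\big[\tfrac1{48}+C(\alpha+1/t+\theta\sqrt t)\big]\Big).
\end{equation}

For $Y_1$ we take $\alpha=1$.
With $T\sim\mathrm{Binomial}(s,1/N)$, this gives $\E_QY_1\le Z^{-1}\E[e^{C\theta^2T^3};\,T\le\delta s]$.
If $T\le s/\sqrt N$, the exponent is at most $\lambda T$ with $\lambda=O(L/N)=o(1)$, and $\E e^{\lambda T}\le e^{o(s/N)}$.
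If $s/\sqrt N<t\le\delta s$, then $\Pr[T=t]\le(es/(tN))^t\le(e/\sqrt N)^t$, while $e^{C\theta^2t^3}\le N^{t/4}$ for small enough $\delta$.
These terms add up to at most $\sum_{t\ge1}(eN^{-1/4})^t=o(1)$.
Hence $\E_QY_1\le e^{o(1+s/N)}$.

For $Y_2$ we fix $\alpha\in(0,1]$ so small that $(1-\eps)(1+48C\alpha)<1$, where $C$ is the constant in \eqref{eq:ellU}.
For large $n$ and $t>\delta s$, the exponent in \eqref{eq:ellU} is then at most $\alpha t(1-\eps)\log N$.
Therefore
\[
\E_QY_2^\alpha\le\sum_{|U|>\delta s}\pi_U^\alpha\E_Q\ell_U^\alpha\le Z^{-1}2^sN^{-\alpha\eps\delta s}=o(e^{-s}).
\]
Finally, $Y_1+Y_2\le(Y_1+e^{-s})(1+e^sY_2)$ and $\log(1+y)\le y^\alpha/\alpha$, so
\[
\E_Q\log(Y_1+Y_2)\le\log(\E_QY_1+e^{-s})+\alpha^{-1}e^{\alpha s}\E_QY_2^\alpha\le o(1+s/N).
\]
This proves \eqref{eq:plant}.
\qed

\subsection{Proof of Theorem \ref{thm:stat}}\label{sec:stat}

Both statistics come from one deterministic construction.
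Let $\cT_M$ be the convex set of smooth functions $\tau:\R^d\to\R$ with $\nabla\tau(0)=0$ and $\|\nabla^2\tau\|\le M$ on $[-1,1]^d$.
For $R\ge2M$, let $\psi(z)=R\tanh(z/R)$.
Then
\[
|\psi|\le R,\qquad 0\le\psi'\le1=\psi'(0),\qquad |\psi''|\le1/R,\qquad |\psi(z)-z|\le z^2/R.
\]

\begin{lemma}[Self-consistent trimming]\label{lem:trim}
For $\tau\in\cT_M$ and $x\in[-1,1]^d$, the equations
\[
z=\nabla\tau(w),\qquad w_i=x_i\psi'(z_i)\quad(1\le i\le d)
\]
have a unique solution, and $\|w-x\|\le M\sqrt d/R$.
At this solution, define
\[
F(\tau,x)=\tau(w)-\langle z,w\rangle+\sum_ix_i\psi(z_i).
\]
Then $\partial F/\partial x_i=\psi(z_i)$.
Along the segment $\tau_u=(1-u)\tau_0+u\tau_1$ in $\cT_M$, we have $\frac{d}{du}F(\tau_u,x)=(\tau_1-\tau_0)(w)$, where $w$ is the solution for $(\tau_u,x)$.
\end{lemma}
\begin{proof}
The map $w\mapsto(x_i\psi'(\partial_i\tau(w)))_i$ takes values in $[-1,1]^d$, and its Jacobian has norm at most $M/R\le1/2$ there.
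So it has a unique fixed point, which is smooth in $x$ and $u$ by the implicit function theorem.
We have $|w_i-x_i|\le|z_i|/R$ and $\|z\|\le M\|w\|\le M\sqrt d$.
The two equations say exactly that the expression defining $F$ is stationary in $w$ and in $z$.
Hence only its explicit dependence on $x$ and $\tau$ contributes to the derivatives.
\end{proof}

We next give the signs random magnitudes, so that Talagrand's inequality applies.
Let $\cC$ be the set of symmetric matrices with zero diagonal and entries in $[-1,1]$.
Take independent standard Gaussians $(\gamma_{ij})_{i<j}$, and define $B,B'\in\cC$ by
\[
B_{ij}=\sgn(G)_{ij}\min\{|\gamma_{ij}|,1\},\qquad B'_{ij}=\sgn(X)_{ij}\min\{|\gamma_{ij}|,1\}.
\]
It suffices to find Lipschitz functions on $\cC$ that separate $B'$ from $B$.
Indeed, averaging such a function over $\gamma$ gives a function of the signs with the same two means and the same Lipschitz bound for $\row$ or $\ent$.

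The vector $(\sgn(G)_{ij}|\gamma_{ij}|)_{i<j}$ is standard Gaussian, and clipping is a contraction.
So if $k\ge2n$, then data processing, Theorem~\ref{thm:ratio}(a), and Talagrand's inequality give
\begin{equation}\label{eq:w2}
\KL(B'\|B)\lesssim\theta^2n^3,\qquad\text{and}\qquad\E\fro{B'-B}^2\lesssim\theta^2n^3\ \text{ under some coupling.}
\end{equation}
We use this coupling below.
We first treat $n\ge n_0$, for a large universal $n_0$, in the main range of $k$.

\paragraph{The row statistic.}
Suppose that $k\ge n^2$ and that $3$ divides $n$.
Split $[n]$ into equal parts $V_1,V_2,V_3$.
For $A\in\cC$ and $w\in\R^n$, define the weighted triangle count
\[
\tau_A(w)=\frac1n\sum_{i\in V_1,\,j\in V_2,\,l\in V_3}A_{ij}A_{jl}A_{li}\,w_iw_jw_l=\frac1n\tr(D_1A^{12}D_2A^{23}D_3A^{31}).
\]
Here $A^{12},A^{23},A^{31}$ are blocks of $A$, and the diagonal matrices $D_1,D_2,D_3$ hold the entries of $w$.
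Call $A$ \emph{regular} if $\|A\|\le M\sqrt n$ and $\tau_A\in\cT_M$.
The regular matrices form a compact set containing $0$.

\emph{Step 1: for a large universal $M$, each of $B$ and $B'$ is regular with probability at least $1-e^{-n}$.}
Fix unit vectors $u\in\R^{V_1}$ and $v\in\R^{V_2}$.
The $(V_1,V_2)$ block of $\nabla^2\tau_B(w)$, evaluated at $(u,v)$, equals $\frac1n\sum_{l\in V_3}w_l\zeta_l$, where
\[
\zeta_l=\sum_{i,j}B_{li}E_{ij}B_{jl},\qquad E_{ij}=u_iB_{ij}v_j,\qquad\fro E\le1.
\]
Given $B^{12}$, the $\zeta_l$ are independent.
Every entry $y$ of $B$ satisfies $\E e^{\lambda y}\le e^{\lambda^2/2}$.
So replacing first $(B_{jl})_j$ and then $(B_{li})_i$ by standard Gaussian vectors can only increase the exponential moments of $\zeta_l$, and
\[
\E[e^{\pm\zeta_l/2}\mid B^{12}]\le\det(I-E^\top E/4)^{-1/2}\le\sqrt{4/3}.
\]
Thus $\E[e^{|\zeta_l|/2}\mid B^{12}]\le e$, and $\Pr[\sum_l|\zeta_l|>Mn/6]\le e^{n/3-Mn/12}$.

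Take a union bound over $u$ and $v$ in $\frac14$-nets of size at most $9^{n/3}$.
By bilinearity, the supremum of $\sum_l|\zeta_l|$ is at most twice its maximum on the nets.
Outside the exceptional event, this block of the Hessian therefore has norm at most $M/3$ for all $w\in[-1,1]^n$.
The other two blocks are treated in the same way, and the diagonal blocks vanish.
With Imported Theorem~\ref{imp:norm}, we conclude that for any $D$ some $M$ gives $\Pr[B\text{ is not regular}]\le e^{-Dn}$.

To pass to $B'$, use Cauchy--Schwarz and Theorem~\ref{thm:ratio}(b) with $(a,b,\alpha)=(0,\theta,1)$:
\[
\Pr[B'\text{ is not regular}]\le2e^{-ck}+\big(e^{C\theta^2n^3}e^{-Dn}\big)^{1/2}.
\]
Since $k\ge n^2$, this is at most $e^{-n}$ for large $D$ and $n_0$.

\emph{Step 2: the function $F(A):=F(\tau_A,\one)$ is $2R$-Lipschitz for $\row$ on regular matrices.}
Let $A$ and $A'$ be regular and agree outside the rows and columns in $S$.
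Let $x$ be the indicator vector of $[n]\setminus S$.
For this $x$, the solution $w$ in Lemma~\ref{lem:trim} vanishes on $S$, so $(\tau_{A'}-\tau_A)(w)=0$ all along the segment from $\tau_A$ to $\tau_{A'}$.
Hence $F(\tau_A,x)=F(\tau_{A'},x)$.
Replacing $x$ by $\one$ changes each side by at most $R|S|$.

\emph{Step 3: the function $f(A):=F(A)-\tau_A(\one)$ is $(9M^3\sqrt n/R)$-Lipschitz for $\fro\cdot$ on regular matrices.}
By Lemma~\ref{lem:trim}, $f(A')-f(A)$ is an average of quantities
\[
(\tau_{A'}-\tau_A)(w)-(\tau_{A'}-\tau_A)(\one),\qquad w\in[-1,1]^n,\quad\|w-\one\|\le M\sqrt n/R.
\]
Telescope over the three blocks and over the three diagonal matrices.
This gives nine terms, each equal to $1/n$ times the trace of a product of six factors.
One factor is a block of $A'-A$, and one has the form $D_i-I$; we bound these in Frobenius norm.
Two of the others have spectral norm at most $M\sqrt n$, and the last two have spectral norm at most $1$.
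So each term is at most $M^2\|w-\one\|\fro{A'-A}$ in absolute value.

\emph{Step 4: the means.}
Extend $F$ to $\cC$ by $\widetilde F(A)=\min\{F(A')+2R\row(A,A'):A'\text{ regular}\}$.
This extension is $2R$-Lipschitz for $\row$, and it is measurable because it is lower semicontinuous.
Extend $f$ to $\widetilde f$ in the same way, using the norm and the constant in Step 3.
Then
\[
\widetilde F(A)=\tau_A(\one)+\widetilde f(A)+h(A),
\]
where $h$ vanishes on regular matrices.
Since $F(0)=f(0)=0$, we have $|h|\lesssim Rn^2$.

We compare the means of the three terms at $B'$ and at $B$.
For the first, the difference is at least $c\theta n^2$ by Lemma~\ref{lem:cyc}.
For the second, it is $O(\theta n^2/R)$ by \eqref{eq:w2}.
For the third, it is $O(R\theta n^{7/2}e^{-n/2})$ by \eqref{eq:hell}, \eqref{eq:w2}, and Step 1.
Choosing first $R$ and then $n_0$ large gives $\E\widetilde F(B')-\E\widetilde F(B)\gtrsim\theta n^2$.
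The required statistic is $\widetilde F/(2R)$.

\paragraph{The entry statistic.}
Suppose now that $\beta:=\theta\sqrt n\le\beta_0$, for a small universal $\beta_0$.
Choose a universal $K$ with $\Pr[\|B\|>K\sqrt n]\le4e^{-n}$.
Fix a smooth compactly supported function $\chi$ with $\chi(y)=y^3$ for $|y|\le2K$.
Identify $\cC$ with $[-1,1]^d$, where $d=\binom n2$, and put
\[
\tau(A)=n\tr\chi(A/\sqrt n),\qquad\text{so that}\qquad\partial_{ij}\tau(A)=2\sqrt n\,[\chi'(A/\sqrt n)]_{ij}.
\]
Then $\tau\in\cT_M$ with $M=2\sup|\chi''|$.
This time the data play the role of $x$: we set $F(A)=F(\tau,A)$.
By Lemma~\ref{lem:trim}, $F$ is $2R$-Lipschitz for $\ent$ on all of $\cC$.

\emph{Step 1: $\tau$ separates the two laws.}
Let $\lambda_i$ and $\lambda_i'$ be the ordered eigenvalues of $B/\sqrt n$ and $B'/\sqrt n$, and put $\delta_i=\lambda_i'-\lambda_i$.
Write $\langle\cdot\rangle$ for the expectation of the average over $i$.
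The Hoffman--Wielandt inequality and \eqref{eq:w2} give $\langle\delta^2\rangle\lesssim\beta^2$, and Imported Theorem~\ref{imp:norm} gives $\langle\lambda^6\rangle\lesssim1$.
A closed walk of length four without loops is either a four-cycle or uses each edge an even number of times.
So Lemma~\ref{lem:cyc} gives
\[
\langle(\lambda')^3-\lambda^3\rangle\gtrsim\beta,\qquad\langle(\lambda')^4-\lambda^4\rangle\le\beta^2.
\]
The inequality $(\lambda+\delta)^4\ge\lambda^4+4\lambda^3\delta+\delta^4/3$ and Cauchy--Schwarz now give $\langle\delta^4\rangle\lesssim\beta$, and hence $\langle|\delta|^3\rangle\lesssim\beta^{3/2}$.

Let $g(y)=y^3-\chi(y)$, so that $|g'(y)|\lesssim y^2\one[|y|>2K]$.
If $y$ lies between $\lambda$ and $\lambda'$ and $|y|>2K$, then either $|\lambda|>K$ or $|y|\le2|\delta|$.
Therefore
\[
|g(\lambda')-g(\lambda)|\lesssim|\delta|^3+|\delta|\lambda^2\one[|\lambda|>K].
\]
As $|\lambda|\le\sqrt n$ always, the right side has average $O(\beta^{3/2}+\beta ne^{-n/2})$.
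For small $\beta_0$ and large $n_0$, we obtain
\[
\E\tau(B')-\E\tau(B)=n^2\langle\chi(\lambda')-\chi(\lambda)\rangle\gtrsim n^2\beta.
\]

\emph{Step 2: trimming preserves the gap.}
Let $e(A)=\|\psi(\nabla\tau(A))-\nabla\tau(A)\|$, where $\psi$ acts on each of the $d$ coordinates.
The function $e$ is $M$-Lipschitz.
By Lemma~\ref{lem:trim},
\[
\|\nabla F(A)-\nabla\tau(A)\|\le M^2\sqrt d/R+e(A).
\]
When $\|B\|\le K\sqrt n$, we have $\partial_{ij}\tau(B)=6(B^2)_{ij}/\sqrt n$, and $(B^2)_{ij}$ is a sum of independent centered terms in $[-1,1]$.
In all cases $|\partial_{ij}\tau|\lesssim\sqrt n$.
So $\E(\partial_{ij}\tau(B))^4\lesssim1$, and $\E e(B)^2\lesssim n^2/R^2$.
Integrating along the segment from $B$ to $B'$ and using \eqref{eq:w2},
\[
\E|(F-\tau)(B')-(F-\tau)(B)|\lesssim\E\Big[\Big(\frac nR+e(B)+\fro{B'-B}\Big)\fro{B'-B}\Big]\lesssim n^2\beta\Big(\frac1R+\beta\Big).
\]
For large $R$ and small $\beta_0$, it follows that $\E F(B')-\E F(B)\gtrsim n^2\beta=\theta n^{5/2}$.
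The required statistic is $F/(2R)$.

\paragraph{All $n$ and $k$.}
In dimension $3$, the function $\frac12\sigma_{12}\sigma_{23}\sigma_{31}$ is $1$-Lipschitz for both distances, and its means differ by at least $\theta/4$ for every $k$.

For rows, let $t$ be the largest multiple of $3$ not exceeding $\min\{n,\sqrt k\}$, and replace $t$ by $3$ if $t<n_0$.
Then $t\asymp\min\{n,\sqrt k\}$, and we have a statistic in dimension $t$ with gap $\gtrsim\theta t^2$.
Its sum over $\lfloor n/t\rfloor$ disjoint principal submatrices is $1$-Lipschitz for $\row$, with gap $\gtrsim\theta nt\asymp\min\{n,\theta n^2\}$.

For entries, let $t=\min\{n,\lfloor\beta_0^2k\rfloor\}$, again replaced by $3$ if $t<n_0$, so that $t\asymp\min\{n,k\}$.
Sum the statistic in dimension $t$ over all $t\times t$ principal submatrices and divide by $\binom{n-2}{t-2}$.
The result is $1$-Lipschitz for $\ent$, with gap $\gtrsim(n/t)^2\theta t^{5/2}\asymp\min\{n^2,\theta n^{5/2}\}$.
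\qed

\subsection{Proof of Theorem \ref{thm:ratio}}\label{sec:ratio}

Let $t\le k/2$.
Dividing the Wishart density by the GOE density, as in \cite{RR,Meyer}, gives
\[
\log\frac{p_\theta}{p_0}(A)=\tr g_\theta(A)+\kappa_\theta\qquad\text{when }I+\theta A\succ0,
\]
where
\begin{align*}
g_\theta(y)&=\frac{k-t-1}2\log(1+\theta y)-\frac y{2\theta}+\frac{y^2}4,
\qquad g_\theta'(y)=\frac{\theta(y^2-t-1)}{2(1+\theta y)},\\
\kappa_\theta&=\sum_{i=1}^t\Big[\frac{k-i}2\log\frac k2-\frac k2+\frac12\log(2\pi)-\log\Gamma\Big(\frac{k+1-i}2\Big)\Big].
\end{align*}
By Stirling's formula, the $i$th summand equals
\[
-\frac{k-i}2\log\Big(1-\frac{i-1}k\Big)-\frac{i-1}2+O\Big(\frac1k\Big)=-\frac{i^2}{4k}+O\Big(\frac ik+\frac{i^3}{k^2}\Big).
\]
So $\kappa_\theta=-\theta^2t^3/12+O(\theta^2t^2+\theta^4t^4)$.
The same formulas hold with $(\theta/2,4k)$ in place of $(\theta,k)$, and we set $g_0=0$ and $\kappa_0=0$.

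\paragraph{Part (a).}
The inequality $\log(1+y)\le y-y^2/2+y^3/3$ holds for all $y>-1$, and gives
\[
g_\theta(y)\le-\frac{(t+1)\theta y}2+\frac{(t+1)\theta^2y^2}4+\frac{(k-t-1)\theta^3y^3}6.
\]
By Lemma~\ref{lem:mom}, the expectation of $\tr g_\theta(A)+\kappa_\theta$ under $P_\theta$ is $O(\theta^2t^3)$.

\paragraph{Part (b).}
We take $c_0$ small, and then $c_1$ small in terms of $c_0$.
Imported Theorem~\ref{imp:norm}, with $\sqrt t+u=c_0\sqrt k/3$, gives $P_b(\cK^c)\le2e^{-ck}\le1/2$.
It also gives $\E_{P_b}\|A\|^j\lesssim t^{j/2}$ for $j\le10$.
Let $\Lambda(\alpha)$ be the logarithm that we wish to bound, and let $f=\log(p_b/p_a)$ on $\cK$.
We have $\Lambda(0)\le0$, so it is enough to estimate $\Lambda'(0)$ and $\Lambda''$.

First, $\Lambda'(0)=\E_{P_b}[f\mid\cK]$.
Integrating the formula for $g_a'$ shows that, for $|y|\le c_0\sqrt k$,
\[
g_a(y)=a\Big(\frac{y^3}6-\frac{(t+1)y}2\Big)+a^2\Big(\frac{(t+1)y^2}4-\frac{y^4}8\Big)+O\big(\theta^3(|y|^5+t|y|^3)\big).
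\]
By Cauchy--Schwarz, conditioning on $\cK$ changes the expected traces of these terms by $O(k^5e^{-ck/2})=O(\theta^2)$.
When we insert Lemma~\ref{lem:mom}, the leading terms in the second bracket cancel, leaving
\[
\E_{P_b}\Big[\log\frac{p_a}{p_0}\,\Big|\,\cK\Big]=t^3\Big(\frac{ab}6-\frac{a^2}{12}\Big)+O(\theta^2t^2+\theta^3t^{7/2}).
\]
Subtracting this from the same formula with $b$ in place of $a$ gives
\begin{equation}\label{eq:first}
\Lambda'(0)=\frac{(a-b)^2t^3}{12}+O(\theta^2t^2+\theta^3t^{7/2}).
\end{equation}

Second, $\Lambda''(\alpha)=\Var_\mu f$, where $\mu$ has density proportional to $e^{-\tr V(A)}$ on $\cK$ and
\[
V(y)=y^2/4-(1+\alpha)g_b(y)+\alpha g_a(y).
\]
For $|y|\le c_0\sqrt k$, we have $|g_a''(y)|+|g_b''(y)|\lesssim c_0+c_1$, so $V''\ge1/4$.
Thus Imported Theorem~\ref{imp:slc} applies to $\mu$ with $\kappa=1/4$.
Also $|V'(0)|\lesssim\theta t\le\sqrt t$.
Since $\cK$ is convex and contains $0$, the vector field $Ae^{-\tr V(A)}$ has non-negative outward flux through its boundary.
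The divergence theorem gives
\[
\frac{t(t+1)}2\ge\E_\mu\tr(AV'(A))\ge\frac14\E_\mu\fro A^2-Ct\E_\mu\fro A,
\]
and so $\E_\mu\fro A^2\lesssim t^2$.
By orthogonal invariance, $\E_\mu A$ is a multiple of $I$, and hence has spectral norm $O(\sqrt t)$.
Concentration of $v^\top Av$, with a union bound over a $\frac14$-net of unit vectors $v$, now gives $\E_\mu\|A\|^4\lesssim t^2$.
Therefore
\[
\Lambda''(\alpha)\le4\E_\mu\fro{g_b'(A)-g_a'(A)}^2\lesssim\theta^2t\,(\E_\mu\|A\|^4+t^2)\lesssim\theta^2t^3.
\]
Taylor's theorem and \eqref{eq:first} complete the proof.
\qed

\end{document}
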